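# The Communication Price of Non-IID Data in General Convex Federated Learning under Strong Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to a doubly logarithmic factor, how many communication rounds smooth convex federated learning needs on non-IID data under a centered strong growth condition. The condition bounds the deviation of the local gradients from their values at the optimum by $\eta$ times the global gradient. When these values are zero, it is the strong growth condition used to model IID data. Let $\Lambda=\log_2(LD^2/\varepsilon)$, where $L$ is the smoothness constant, $D$ the initial distance to a solution, and $\varepsilon$ the accuracy. With exact gradients and sufficiently many local steps, we show that $O(\eta\Lambda^2)$ rounds suffice on non-IID data, without strong convexity. We then prove that, for $\eta\ge50$ and $LD^2/\varepsilon\ge\eta^{20}$, every first-order algorithm needs $\Omega(\eta\Lambda^2/\log\Lambda)$ rounds on some high-dimensional two-client problem. This holds for randomized algorithms with any local training period and any message size. On IID data, our method needs only $O(\eta\Lambda)$ rounds. Hence client drift alone, with the global loss and all local curvatures unchanged, has a communication cost that no drift correction can remove.

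## 1 Introduction

In federated learning, clients take several local training steps between communications with a server (McMahan et al., 2017). When the data are non-IID, the local gradients do not vanish at the global optimum, and local steps drift away from it. Drift correction subtracts an estimate of these gradients from the local updates (Shamir et al., 2014; Karimireddy et al., 2020; Mitra et al., 2021; Mishchenko et al., 2022).

Liu, Wang & Wang recently proved $o(1/t)$ convergence in the number of rounds $t$ for general convex losses. They treat IID data, modeled by the strong growth condition $\|\nabla f_i(x)\|\le\eta\|\nabla f(x)\|$, with FedAvg. They treat non-IID data with a drift-corrected method, and argue in their Remark 5 that additional communication is then unavoidable. This raises two questions. How much faster than $1/t$ can one converge? Does non-IID data cost communication for *every* algorithm?

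The standard problem classes show no such cost in the number of rounds. Without a similarity assumption, the optimal rate is $1/t^2$ (Arjevani & Shamir, 2015), even if the clients share a minimizer (Patel et al., 2024). Under Hessian similarity, the optimal guarantees do not depend on the local gradients at the optimum (Kovalev et al., 2022; Jiang et al., 2024).

We show that the situation changes under strong growth. To isolate the drift, we add to strongly growing losses arbitrary linear terms that sum to zero. This preserves the global loss and every local Hessian. Our main contributions, for smooth convex losses and exact gradients, are as follows:

- On this non-IID class, we give an algorithm that needs $O(\eta\Lambda^2+\sqrt{LD^2/\varepsilon}/\tau)$ rounds with $\tau$ local steps per round (Theorem 2). To our knowledge, the best published guarantee that applies to this class is the $O(\sqrt{LD^2/\varepsilon})$ bound of accelerated gradient descent. The analysis rests on a monotonicity property of an *indefinite* quadratic form in the gradients (Lemma 2).

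- For $\eta\ge50$, $LD^2/\varepsilon\ge\eta^{20}$, and an even number of clients, we prove that $\Omega(\eta\Lambda^2/\log\Lambda)$ rounds are necessary in high dimension, for all randomized first-order algorithms and every $\tau$ (Theorem 3). In this range our algorithm is optimal up to the factor $\log\Lambda$.

- Without the linear terms, one pass of the same algorithm suffices, and $\Lambda^2$ becomes $\Lambda$ (Theorem 1). For large $\tau$, the two bounds separate IID from non-IID data by a factor $\Omega(\Lambda/\log\Lambda)$ (Corollary 1).

## 2 Preliminaries

**Notations** For $X=(x_1,\dots,x_N)$ and $X'=(x_1',\dots,x_N')$ in $(\mathbb R^n)^N$, we set $\langle X,X'\rangle=\frac1N\sum_i\langle x_i,x_i'\rangle$ and $\|X\|^2=\langle X,X\rangle$. We identify $x\in\mathbb R^n$ with $(x,\dots,x)$. Averaging, $\Pi X=\frac1N\sum_ix_i$, is then an orthogonal projection, and we write $P=I-\Pi$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. We assume $\Lambda=\log_2(LD^2/\varepsilon)\ge1$.

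### 2.1 Problem Settings

Starting from a common point $x_0$, the clients solve
$$\min_{x\in\mathbb R^n}f(x)=\frac1N\sum_{i=1}^Nf_i(x).$$
We write $F(X)=\frac1N\sum_if_i(x_i)$, so that $\nabla F(X)=(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$.

**Assumption 1.** *Every $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2.** *Every $f_i$ is convex, and $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le D$.*

**Assumption 3** (Centered strong growth). *There is $\eta\ge1$ such that, for all $x\in\mathbb R^n$,*
$$\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le\eta^2\|\nabla f(x)\|^2 .$$

If every $\nabla f_i(x^*)$ is zero, Assumption 3 is the mean-square strong growth condition (Schmidt & Le Roux, 2013; Vaswani et al., 2019). Following the terminology of Liu, Wang & Wang, we call this the **IID case**. In the **non-IID case**, the vectors $\nabla f_i(x^*)$ are unknown and may be arbitrarily large.

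Assumption 3 holds with $\eta^2=L/\mu$ if $f$ is $\mu$-strongly convex, because its left side is at most $2L(f(x)-f(x^*))$. However, $\eta$ need not depend on conditioning. Suppose that the losses are separable in a common orthonormal basis, as are quadratics with commuting Hessians. In each coordinate, the differences $\nabla f_i(x)-\nabla f_i(x^*)$ then have a common sign, so $\eta^2=N$ is valid.

### 2.2 Communication Model

In each round of a *first-order federated algorithm*, client $i$ evaluates $(f_i,\nabla f_i)$ at up to $\tau$ points. Each point may depend on a shared random seed, on all answers from earlier rounds, and on the client's own answers in the current round. The output is any function of the seed and all answers. This is the intermittent communication model of Woodworth et al. (2018).

Our algorithms are deterministic and communicate only through *aggregations*, in which the server averages one vector per client and broadcasts the result. A fixed schedule with $A$ aggregations and $G$ gradient evaluations per client takes at most
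$$A+G/\tau+1\quad\text{rounds}.\tag{1}$$

## 3 Convergence under IID Data

This section introduces our building block, which we call a sweep. We allow drift corrections from the start because Section 4 needs them.

### 3.1 Algorithm Description

Set $k=64\eta$ and $W=\Pi+kP$. A sweep solves a sequence of proximal problems whose parameter doubles until it reaches $L$. Disagreement among the clients is always penalized $k^2$ times more than movement of their average.

---
**Algorithm 1** (One sweep)

**Input:** $x_0$, a depth $J\ge1$, and corrections $Y=(y_1,\dots,y_N)$ with $\Pi Y=0$.

Set $\bar x(-1)=x_0$ and $S(-1)=0$.

**for** $j=0$ to $J$ **do**

1. Set $\mu_j=2^{j-J}L$ and $\Phi_j(X)=F(X)-\langle Y,X\rangle+\frac{\mu_j}2\|W(X-\bar x(j-1))\|^2$.
2. Form the prediction $\hat X(j)=\bar x(j-1)-\mu_j^{-1}W^{-2}S(j-1)$.
3. Use Lemma 1 to compute $X(j)$ with
$$\|\nabla\Phi_j(X(j))\|\le\tfrac{\mu_j}{10}\,\|\hat X(j)-\arg\min\Phi_j\|.\tag{2}$$
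4. Set $S(j)=\nabla F(X(j))-Y$. Aggregate $\bar x(j)=\Pi X(j)$ and $\Pi S(j)$.

**end for**

**Output:** $\bar x(J)$.

---

Varying a splitting parameter across scales goes back to Peaceman & Rachford (1955), and increasing consensus penalties were used by Li et al. (2020). Here the prediction in Step 2 makes a constant relative accuracy sufficient in every stage.

**Lemma 1.** *Under Assumptions 1 and 2, condition (2) can be met with a fixed schedule of $O(k)$ aggregations and $O(k+\sqrt{L/\mu_j})$ gradient evaluations per client.*

*Proof.* See Appendix A. □

### 3.2 Convergence Analysis

Define
$$s_j=W^{-1}S(j),\qquad g_j=\Pi s_j,\qquad h_j=Ps_j,\qquad d_j=\|s_j-s_{j-1}\|.$$
Thus $g_j$ is the average gradient, and $h_j$ is the scaled disagreement among the corrected gradients. Either norm may grow during a sweep, but their difference is controlled.

**Lemma 2.** *Under Assumptions 1 and 2, the quantity $Q_j=\|g_j\|^2-\|h_j\|^2$ satisfies*
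$$Q_j+\tfrac14d_j^2\le Q_{j-1}+\tfrac14d_{j-1}^2-\tfrac14d_j^2,\qquad 1\le j\le J.$$

Lemma 2 uses no heterogeneity assumption. Assumption 3 is needed only at the last stage, where it bounds $\|h_J\|$.

**Lemma 3.** *Under Assumptions 1, 2, and 3, let $\zeta=\|Y-\nabla F(x^*)\|$ and $B=\mu_0D+2\zeta/k$. Then*
$$\|\nabla f(\bar x(J))\|\le2B,\qquad\|\bar x(J)-x_0\|\le17B/\mu_0 .$$

Both lemmas are proved in Appendix B.

**Theorem 1** (IID Case). *Under Assumptions 1, 2, and 3 with $\nabla F(x^*)=0$, Algorithm 1 with $Y=0$ satisfies $f(\bar x(J))-f(x^*)\le36LD^22^{-J}$. It reaches accuracy $\varepsilon$ in*
$$O\Big(\eta\Lambda+\frac1\tau\sqrt{LD^2/\varepsilon}\Big)\quad\text{rounds}.$$

*Proof.* See Appendix C. □

## 4 Convergence under non-IID Data

### 4.1 Algorithm Description

By Lemma 3, accurate corrections produce a small global gradient. By Assumption 3, a small global gradient produces accurate corrections. Algorithm 2 alternates between these two steps. Its correction has the same form as in Mitra et al. (2021) and in the second algorithm of Liu, Wang & Wang. It needs $L$ and $\eta$, but neither $D$ nor $\varepsilon$.

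---
**Algorithm 2** (Drift-corrected sweeps)

**Input:** $x^{(0)}=x_0$.

**for** $r=1,2,\dots$ **do**

1. Aggregate $\nabla f(x^{(r-1)})$. Client $i$ sets $y_i=\nabla f_i(x^{(r-1)})-\nabla f(x^{(r-1)})$.
2. Let $x^{(r)}$ be the output of Algorithm 1, started at $x_0$, with these corrections and depth $J=2r$.

**end for**

---

### 4.2 Convergence Analysis

**Theorem 2** (Non-IID Case). *Under Assumptions 1, 2, and 3, Algorithm 2 satisfies, for all $r\ge1$,*
$$\|\nabla f(x^{(r)})\|\le3LD\,4^{-r},\qquad f(x^{(r)})-f(x^*)\le75LD^24^{-r}.$$
*It reaches accuracy $\varepsilon$ in*
$$O\Big(\eta\Lambda^2+\frac1\tau\sqrt{LD^2/\varepsilon}\Big)\quad\text{rounds}.$$

*Proof.* See Appendix C. □

After $t$ rounds, the error is therefore $O\big(LD^2[(\tau t)^{-2}+e^{-c\sqrt{t/\eta}}]\big)$ for a universal $c>0$. In the IID case, the second term is $e^{-ct/\eta}$. We next show that no algorithm can attain the IID rate on the non-IID class.

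### 4.3 Lower Bound

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $N$ be even, $\eta\ge50$, $LD^2/\varepsilon\ge\eta^{20}$, $\tau\ge1$, and*
$$T\le c\,\eta\Lambda^2/\log\Lambda .$$
*In every sufficiently large dimension, and for every randomized first-order federated algorithm with $T$ rounds, there are losses satisfying Assumptions 1, 2, and 3 on which the output $\hat x$ has $\mathbb E f(\hat x)-f(x^*)>\varepsilon$. These losses even satisfy*
$$\|\nabla f_i(x)-\nabla f_i(x^*)\|\le\eta\|\nabla f(x)\|\quad\text{for all }i\text{ and }x.\tag{3}$$

The proof is in Appendix D, and we outline the idea here. The hard instance has about $\Lambda/\log\Lambda$ phases. Each phase contains two chains of about $\eta\Lambda$ coordinates, which the clients can uncover only by taking turns.

The first chain carries the optimality gap. Its two local losses are slightly different smoothings of one convex function, plus opposite linear terms. The smoothings conceal the linear terms, but alone they would violate (3). The second chain repairs this. While it is unsolved, it keeps $\|\nabla f\|$ large. Once it is solved, its last coordinate switches both clients to the same smoothing. Hence the drift of a phase remains hidden for about $\eta\Lambda$ rounds, and (3) holds everywhere.

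With identical clients and exact gradients, every algorithm has worst-case expected error $\Omega(LD^2/(\tau T)^2)$ in high dimension (Woodworth et al., 2018; 2021). Combining this fact with Theorems 1–3 gives the following.

**Corollary 1.** *Let $N,\eta,\varepsilon$ be as in Theorem 3. Let $T^*$ be the least number of rounds that guarantees expected error at most $\varepsilon$ in all dimensions under Assumptions 1, 2, and 3. Then*
$$\Omega\Big(\frac{\eta\Lambda^2}{\log\Lambda}+\frac1\tau\sqrt{\frac{LD^2}\varepsilon}\Big)\le T^*\le O\Big(\eta\Lambda^2+\frac1\tau\sqrt{\frac{LD^2}\varepsilon}\Big).$$
*If $\tau\ge\sqrt{LD^2/\varepsilon}$, then $T^*$ exceeds its IID counterpart by a factor $\Omega(\Lambda/\log\Lambda)$.*

**Remark 1.** By (3), subtracting $\langle\nabla f_i(x^*),x\rangle$ from each hard loss gives an instance of the IID assumption of Liu, Wang & Wang, with the same $f$, $L$, $D$, and $\eta$. The additional rounds are thus caused entirely by the unknown drift vectors. Their Remark 5 concerns an additional exchanged variable, whereas Theorem 3 concerns rounds and permits any number of exchanged variables.

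### 4.4 Comparison with Existing Results

Table 1: Rounds for smooth convex losses with exact gradients and sufficiently many local steps.

| Heterogeneity assumption | Result | Rounds |
|---|---|---|
| Strong growth, IID | FedAvg (Qin et al., 2022; Liu, Wang & Wang) | $O(LD^2/\varepsilon)$ |
| None | Mitra et al. (2021); Liu, Wang & Wang | $O(LD^2/\varepsilon)$ |
| None | Nesterov (1983); Arjevani & Shamir (2015) | $\Theta(\sqrt{LD^2/\varepsilon})$ |
| Hessian dissimilarity $\delta$ | Kovalev et al. (2022); Jiang et al. (2024) | $O(\sqrt{\delta D^2/\varepsilon})$ |
| Assumption 3, IID | Theorem 1 | $O(\eta\Lambda)$ |
| Assumption 3, non-IID | Theorem 2 | $O(\eta\Lambda^2)$ |
| Assumption 3, non-IID | Theorem 3, in its stated range | $\Omega(\eta\Lambda^2/\log\Lambda)$ |

Liu, Wang & Wang sharpen the first two rows asymptotically to $o(1/t)$. Assumption 3 allows $\delta$ of order $L$, as the separable example shows, so Hessian similarity does not yield Theorem 2. Novoselov et al. (2026) obtain minimax rates, up to logarithms, for workers that sample from one interpolating population. That setting has no client drift, and its rates are polynomial in the number of rounds.

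## 5 Conclusion

For smooth convex losses under centered strong growth, $O(\eta\Lambda^2)$ rounds suffice on non-IID data, given exact gradients and enough local steps. In the range of Theorem 3, the exponent $2$ cannot be lowered, although $O(\eta\Lambda)$ rounds suffice on IID data. A factor $\log\Lambda$ remains between our upper and lower bounds. We have not optimized the numerical constants, and we do not treat stochastic gradients or partial participation.

## References

Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

X. Jiang, A. Rodomanov, and S. U. Stich. Stabilized proximal-point methods for federated optimization. *NeurIPS*, 2024.

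S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. *NeurIPS*, 2022.

G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Computational Optimization and Applications*, 82, 2022.

G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

H. Li, C. Fang, W. Yin, and Z. Lin. Decentralized accelerated gradient methods with increasing penalty parameters. *IEEE Transactions on Signal Processing*, 68, 2020.

J. Liu, Z. Wang, and Y. Wang. Achieving faster than $O(1/t)$ convergence in general convex federated learning. https://openreview.net/forum?id=Dae3jVdPod.

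B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.

A. Mitra, R. Jaafar, G. J. Pappas, and H. Hassani. Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients. *NeurIPS*, 2021.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27, 1983.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. U. Stich, Z. Cheng, N. Joshi, and N. Srebro. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.

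D. W. Peaceman and H. H. Rachford. The numerical solution of parabolic and elliptic differential equations. *Journal of SIAM*, 3, 1955.

T. Qin, S. R. Etesami, and C. A. Uribe. Faster convergence of local SGD for over-parameterized models. arXiv:2201.12719, 2022.

M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

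B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

## A Proof of Lemma 1

**Lemma 4** (Lan & Ouyang, 2022). *Let $\Psi=H_1+H_2$ have a minimizer $V$, where $H_1,H_2$ are convex, $H_1$ is $M$-smooth, $H_2$ is $\lambda$-smooth, and $M\ge\lambda$. Started at $U$, accelerated gradient sliding uses $K$ gradients of $H_2$ and $O(K\sqrt{M/\lambda})$ gradients of $H_1$ to find $X$ with $\Psi(X)-\Psi(V)=O(\lambda\|U-V\|^2/K^2)$. In an unconstrained Euclidean space, its other operations are linear combinations with predetermined coefficients.*

Call a procedure a *contraction* for a strongly convex function if it divides the distance to the minimizer by at least $8$. The next lemma is the recursive regularization argument of Allen-Zhu (2018) and Lan et al. (2023).

**Lemma 5.** *Let $\Psi_0$ be differentiable and $\nu$-strongly convex, and let $U_0$ be within distance $\rho$ of its minimizer $V_0$. Define $\Psi_{l+1}=\Psi_l+\frac32\,4^l\nu\|\cdot-U_l\|^2$, with minimizer $V_{l+1}$. Obtain $U_{l+1}$ from $U_l$ by a contraction for $\Psi_{l+1}$. Then $\Psi_l$ is $4^l\nu$-strongly convex, and*
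$$\|U_l-V_l\|\le8^{-l}\rho,\qquad\|\nabla\Psi_0(V_l)\|\le7\nu\rho.$$

*Proof.* The point $V_{l+1}$ is a proximal point of $U_l$ for $\Psi_l$. By firm nonexpansiveness, both $\|V_{l+1}-U_l\|$ and $\|V_{l+1}-V_l\|$ are at most $\|U_l-V_l\|$. This gives the first bound by induction. It also gives $\|V_l-U_a\|\le\frac87\,8^{-a}\rho$ for $a<l$. The second bound follows from $\nabla\Psi_0(V_l)=-\sum_{a<l}3\cdot4^a\nu(V_l-U_a)$. □

Drop the index $j$ and put $\lambda=k^2\mu$. We have
$$\Phi(X)=H(X)+\tfrac{\lambda-\mu}2\|PX\|^2,$$
where $H$ is separable over the clients, $\mu$-strongly convex, and $(L+\mu)$-smooth. A gradient of the second term costs one aggregation. Consider the functions $\Psi_l$ of Lemma 5 with $\Psi_0=\Phi$, $\nu=\mu$, and $4^l\le4k^2$. By Lemma 4 with $M=L+4\lambda$, a contraction for $\Psi_l$ costs $O(2^{-l}k)$ aggregations and $O(2^{-l}\sqrt{(L+\lambda)/\mu})$ gradients.

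Apply four contractions for $\Phi$ to $\hat X$, and put $\rho=8^{-4}\|\hat X-\arg\min\Phi\|$. Then apply Lemma 5 until $4^l\ge k^2$. This produces a point $U$ for which some $V$ satisfies
$$\|U-V\|\le\mu\rho/\lambda,\qquad\|\nabla\Phi(V)\|\le7\mu\rho.$$

Aggregate $\Pi U$ and define
$$\Phi'(X)=H(X)+\tfrac{\lambda-\mu}2\|X-\Pi U\|^2=\Phi(X)+\tfrac{\lambda-\mu}2\|\Pi(X-U)\|^2.$$
This function is separable, $\lambda$-strongly convex, and $(L+\lambda)$-smooth. Since $\|\nabla\Phi'(V)\|\le8\mu\rho$, its minimizer is within $\rho'=9\mu\rho/\lambda$ of $U$.

Apply Lemma 5 to $\Phi'$ from $U$, with $\nu=\lambda$, until $4^l\lambda\ge L+\lambda$. Use Nesterov's accelerated method for the contractions. The contraction at level $l$ takes $O(2^{-l}\sqrt{(L+\lambda)/\lambda})$ gradients and no communication. By Lemma 5 and smoothness, the result $X$ satisfies $\|\nabla\Phi'(X)\|\le8\lambda\rho'$, and hence $\|X-U\|\le9\rho'$. Therefore
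$$\|\nabla\Phi(X)\|\le17\lambda\rho'=153\mu\rho,$$
which implies (2). Summing the geometrically decreasing costs completes the proof. □

## B Proofs of Lemmas 2 and 3

### B.1 Proof of Lemma 2

Put $Z_j=WX(j)$ and
$$e_j=W^{-1}\nabla\Phi_j(X(j))=s_j+\mu_j\big(Z_j-\bar x(j-1)\big).\tag{4}$$
The definition of the prediction gives $e_j=s_j-s_{j-1}+\mu_jW(X(j)-\hat X(j))$.

Let $V$ minimize $\Phi_j$. Strong convexity in the norm $\|W\cdot\|$ gives $\mu_j\|W(X(j)-V)\|\le\|e_j\|$. Since $W\succeq I$, condition (2) yields
$$10\|e_j\|\le\mu_j\|W(\hat X(j)-V)\|\le d_j+2\|e_j\|.$$
Thus
$$\|e_j\|\le d_j/8,\qquad0\le j\le J.\tag{5}$$

Applying $P$ to (4) gives
$$\mu_jPZ_j=Pe_j-h_j.\tag{6}$$
Let $j\ge1$ and $\Delta=s_j-s_{j-1}$. Using (4), (6), $\Pi Z_{j-1}=\bar x(j-1)$, and $\mu_j=2\mu_{j-1}$, we obtain
$$\mu_j(Z_j-Z_{j-1})=-\Delta-(g_{j-1}-h_{j-1})+e_j-2Pe_{j-1}.$$
Convexity of $F$ gives $\langle\Delta,Z_j-Z_{j-1}\rangle\ge0$. With (5), this implies
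$$\langle\Delta,g_{j-1}-h_{j-1}\rangle\le-\tfrac78d_j^2+\tfrac14d_jd_{j-1}.$$
Consequently,
$$\begin{aligned}Q_j-Q_{j-1}&=2\langle\Delta,g_{j-1}-h_{j-1}\rangle+\|\Pi\Delta\|^2-\|P\Delta\|^2\\&\le-\tfrac34d_j^2+\tfrac12d_jd_{j-1}\le-\tfrac12d_j^2+\tfrac14d_{j-1}^2.\qquad\square\end{aligned}$$

### B.2 Proof of Lemma 3

**First stage.** Let $s^*=W^{-1}(\nabla F(x^*)-Y)$. Its average is zero, so $\|s^*\|=\zeta/k$. Convexity gives $\langle s_0-s^*,Z_0-x^*\rangle\ge0$. Substituting (4), we get
$$\|s_0-s^*\|\le\|e_0-s^*+\mu_0(x_0-x^*)\|.$$
Since $d_0=\|s_0\|$, inequality (5) gives $\|s_0\|\le\frac87B$. Summing Lemma 2 yields
$$Q_J+\tfrac14\sum_{j=0}^Jd_j^2\le Q_0+\tfrac12d_0^2\le\tfrac32\|s_0\|^2\le2B^2.$$
With $\rho^2=\|h_J\|^2+2B^2$, it follows that
$$\|g_J\|\le\rho,\qquad\|h_J\|\le\rho,\qquad d_j\le2\rho\quad(0\le j\le J).\tag{7}$$

**Last stage.** Write $\bar x=\bar x(J)$. By smoothness, (5)–(7), and $\mu_J=L$,
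$$\|\nabla F(X(J))-\nabla F(\bar x)\|\le L\|PX(J)\|=\frac{\|Pe_J-h_J\|}k\le\frac{5\rho}{4k}\le\frac\rho{50}.$$
Hence $\|\nabla f(\bar x)\|\le\|g_J\|+\rho/50\le1.02\rho$. Assumption 3 now gives
$$k\|h_J\|\le\|\nabla F(X(J))-Y\|\le\frac\rho{50}+\eta\|\nabla f(\bar x)\|+\zeta\le1.04\eta\rho+\zeta.$$
Thus $\|h_J\|\le\rho/60+B/2$. Together with $\rho\le\|h_J\|+\sqrt2B$, this gives $\rho\le1.95B$ and $\|\nabla f(\bar x)\|\le2B$.

**Distance.** By (4), $\bar x(j)-\bar x(j-1)=\Pi(e_j-s_j)/\mu_j$. Also $\|s_j\|\le\sum_{l\le j}d_l$. Therefore
$$\mu_0\|\bar x-x_0\|\le\sum_j2^{-j}\Big(\frac{d_j}8+\sum_{l\le j}d_l\Big)\le\frac{17}8\sum_l2^{-l}d_l\le\frac{17}2\rho\le17B.\qquad\square$$

## C Proofs of Theorems 1 and 2

By Lemma 1, a sweep of depth $J$ costs $O(\eta J)$ aggregations and $O(\eta J+2^{J/2})$ gradients per client. We also use the convexity bound
$$f(x)-f(x^*)\le\|\nabla f(x)\|\,\|x-x^*\|.\tag{8}$$

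**Theorem 1.** Here $\zeta=0$ and $B=2^{-J}LD$. Lemma 3 gives $\|\nabla f(\bar x(J))\|\le2^{1-J}LD$ and $\|\bar x(J)-x^*\|\le18D$. The error bound follows from (8). Taking $J=\lceil\Lambda\rceil+6$ and using (1) gives the number of rounds. □

**Theorem 2.** The gradient bound holds for $r=0$ by smoothness. Suppose that it holds for $r-1$. In sweep $r$, we have $\mu_0=4^{-r}L$ and
$$\zeta=\|P(\nabla F(x^{(r-1)})-\nabla F(x^*))\|\le\eta\|\nabla f(x^{(r-1)})\|\le12\eta\mu_0D.$$
Hence $B\le\frac{11}8\mu_0D$. Lemma 3 gives $\|\nabla f(x^{(r)})\|\le3\mu_0D$ and $\|x^{(r)}-x^*\|\le25D$. This closes the induction, and (8) gives the error bound.

The first $r$ sweeps cost $O(\eta r^2)$ aggregations and $O(\eta r^2+2^r)$ gradients per client. Take $r=\lceil\Lambda/2\rceil+4$ and use (1). □

## D Proof of Theorem 3

Alternating the links of a chain between two clients is due to Arjevani & Shamir (2015). Hiding a chain by a random rotation follows Woodworth & Srebro (2016) and Carmon et al. (2020). The additional ingredient here is the switch that enforces (3).

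Notation in this appendix is local. We take $x_0=0$ and construct two losses, each held by half of the clients.

### D.1 Construction

Let $k=\lfloor\eta/25\rfloor\ge2$, and let $\ell$ be the largest even integer at most $\Lambda/14$. Since $\Lambda\ge20\log_250>112$, we have $\ell\ge8$. Set
$$m=k\ell,\quad R=\Big\lfloor\frac\ell{\log_2\ell}\Big\rfloor,\quad q=1-\frac1k,\quad\theta=\frac{4^{-\ell}}{16m^2},\quad\sigma=\frac{32\theta\sqrt m}{q^m}.$$
Using $q^m\ge4^{-\ell}$, $m\ge8k$, and $R\le m/2$, we have
$$\sigma\le\frac1{4k\sqrt m},\quad2k\theta\le\frac{q^m}{4\sqrt m},\quad40Rm\theta\le\frac12,\quad\ell^{-R}\ge2^{-\ell},\quad\sum_{r\ge1}\ell^{-r}\le\frac17.\tag{9}$$

We use two smoothings in the style of Nesterov (2005):
$$\operatorname{smax}(v)=\max_{p\ge0,\ \sum_jp_j=1}\Big\{\langle p,v\rangle-\frac\theta2\|p\|^2\Big\},\qquad h(v)=\max_{\|p\|\le1}\Big\{\langle p,v\rangle-\theta\|p\|_1-\frac\theta2\|p\|^2\Big\}.$$
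Both are convex and $1/\theta$-smooth, and the gradient is the maximizing $p$. The definitions and their optimality conditions give the following facts.

- **(S)** We have $\max_jv_j-\theta/2\le\operatorname{smax}(v)\le\max_jv_j$. An entry that is at least $\theta$ below another entry has zero weight and can be deleted.
- **(H)** We have $h(0)=0$, $h\ge0$, and $h(v)\ge\|v\|_\infty-2\theta$. An entry with $|v_j|\le\theta$ has zero weight and can be deleted. If $\|\nabla h(v)\|<1$, then $\|v\|_\infty\le2\theta$.

Define two *gates*:
$$\begin{aligned}\gamma_+(a,b,s)&=\operatorname{smax}(0,\ a+2\theta,\ b-2\theta,\ s,\ a+s,\ b+s)-a,\\\gamma_-(a,b,s)&=\operatorname{smax}(0,\ a-2\theta,\ b+2\theta,\ s,\ a+s,\ b+s)-b.\end{aligned}$$
If $s\le-3\theta$, the last three entries can be deleted. If $s\ge3\theta$, the first three can be deleted. In the latter case the two smax terms have the same gradient, and $\partial_s\gamma_\pm=1$. By (S), the average $\bar\gamma=(\gamma_++\gamma_-)/2$ satisfies
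$$\bar\gamma(a,b,s)\ge\tfrac12|a-b|+s_+-3\theta,\qquad\bar\gamma(c,c,s)\le s_++2\theta\quad(c\ge0),\tag{10}$$
where $s_+=\max(s,0)$.

For $a\in\mathbb R$ and $u,z\in\mathbb R^m$, put $u_0=a$, $z_0=a/\sqrt m$, and $v_t=z_t-qz_{t-1}$ for $1\le t\le m$. For $i\in\{1,2\}$, with congruences taken modulo $2$, define one *phase*:
$$\varphi_i(a,u,z)=\sum_{t\equiv i}\gamma_-(u_{t-1},u_t,s)+\sum_{t\not\equiv i}\gamma_+(u_{t-1},u_t,s)+\sqrt m\,h\big((v_t)_{t\equiv i}\big),\qquad s=\sigma z_m-4\theta.$$
Write $\bar\varphi=(\varphi_1+\varphi_2)/2$. For $\xi=(u^1,z^1,\dots,u^R,z^R)\in\mathbb R^d$, where $d=2Rm$, let $a^1=1$ and $a^{r+1}=u^r_m$. Define
$$\psi_i(\xi)=\sum_{r=1}^R\ell^{-r}\varphi_i(a^r,u^r,z^r),\qquad\psi=\tfrac12(\psi_1+\psi_2).$$

These functions are convex. Each gate is $7/\theta$-smooth and has partial derivatives in $[-1,1]$. The linear map $(a,z)\mapsto v$ has norm at most $2$. Hence $\varphi_i$ is $5\sqrt m$-Lipschitz and $(14+4\sqrt m)/\theta$-smooth. By (9), $\psi_i$ is $\sqrt m$-Lipschitz and $m/\theta$-smooth.

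### D.2 Supporting Lemmas

Assign *level* $(r-1)m+t$ to the coordinates $u^r_t,z^r_t$, to the entry $v^r_t$, and to the $t$-th gate of phase $r$. Let $\Pi_j$ set all coordinates of level above $j$ to zero.

**Lemma 6.** *Let $j\ge1$ and $j\equiv i$. Then $\psi_i=\psi_i\circ\Pi_j$ on the open set where all coordinates of level above $j$ have absolute value less than $\theta/2$.*

*Proof.* Since $m$ is even, a level has the same parity as its index $t$. If $z^r_m$ has level above $j$, then $s\le-3\theta$ in phase $r$, so the gates of this phase do not depend on $z^r_m$. This applies in particular to every gate of level above $j$.

The gate of level $j+1$ is $\gamma_+$. Its entry $b-2\theta$ is below $-\theta$, so it does not depend on $b$. In each gate of higher level, $|a|,|b|<\theta/2$. The entry containing $+2\theta$ then exceeds all others by at least $\theta$, and the gate is constant.

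Finally, the entry of $v$ at level $j+1$ does not occur in $\psi_i$. Those at higher levels have absolute value below $\theta$ and can be deleted by (H). □

Write $V_r=\sum_{t=1}^m|u^r_t-u^r_{t-1}|$.

**Lemma 7.** *The function $\psi$ has a minimizer $\xi^*$ with $\|\xi^*\|\le2m$. If $|u^R_m|\le1/2$, then $\psi(\xi)-\psi(\xi^*)\ge2^{-\ell}/8$.*

*Proof.* At the point $\xi^\circ$ with $u^r_t=1$ and $z^r_t=q^t/\sqrt m$, every phase has $v=0$ and $s=28\theta$. Hence $\psi(\xi^\circ)\le5m\theta$ by (9) and (10). For every $\xi$, (9), (10), and (H) give
$$\psi(\xi)\ge\tfrac12\,2^{-\ell}\sum_r\big(V_r+\|v^r\|_\infty\big)-m\theta.$$
On the set $\{\psi\le\psi(\xi^\circ)\}$, the sum is at most $12m\theta2^\ell\le1/m$. All coordinates are therefore bounded by $2$ on this set. A minimizer exists, and its norm is at most $2\sqrt d\le2m$.

If $|u^R_m|\le1/2$, then $\sum_rV_r\ge1/2$. The gap is then at least $2^{-\ell}/4-6m\theta\ge2^{-\ell}/8$. □

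**Lemma 8.** *For all $\xi$ and $i\in\{1,2\}$,*
$$\|\nabla\psi_i(\xi)-\nabla\psi(\xi)-\nabla\psi_i(\xi^*)\|\le18k\,\|\nabla\psi(\xi)\|.$$

*Proof.* Let $G=\|\nabla\psi(\xi)\|$. Call phase $r$ *settled* if
$$G<\ell^{-r}\frac{\sqrt m}{4k}=\frac{\ell^{-(r-1)}}{4\sqrt m}.\tag{11}$$
The settled phases form an initial segment, which may be empty.

**Step 1: A settled phase $r$ has $a^r\ge1/2$.** Let $j<r$ and suppose $a^j\ge0$. Put $w=u^j-a^j\mathbf 1$, so that $\|w\|_\infty\le V_j$. Convexity and (10) give
$$\langle\nabla_u\bar\varphi(a^j,u^j,z^j),w\rangle\ge\bar\varphi(a^j,u^j,z^j)-\bar\varphi(a^j,a^j\mathbf 1,z^j)\ge\tfrac12V_j-5m\theta.$$
Phase $j+1$ depends on $u^j$ only through $a^{j+1}$. We have $|\partial_a\bar\varphi|\le1$, since the first gate and the $h$ terms each contribute at most $1/2$. Using $\ell\ge8$, we get
$$G\sqrt m\,V_j\ge\langle\nabla_{u^j}\psi,w\rangle\ge\ell^{-j}\big(\tfrac38V_j-5m\theta\big).$$
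By (11), $G\sqrt m\le\ell^{-j}/4$. Hence $V_j\le40m\theta$. Induction from $a^1=1$ gives $a^{j+1}\ge1-40jm\theta\ge1/2$.

**Step 2: A settled phase has $s\ge3\theta$.** In any phase $r$, let $p\in\mathbb R^m$ have odd and even parts $\nabla h((v_t)_{t\equiv1})$ and $\nabla h((v_t)_{t\equiv2})$. Let $A$ be the bidiagonal matrix with $1$ on the diagonal and $-q$ below it. Then $\|A^{-1}\|\le1/(1-q)=k$, and
$$\ell^r\nabla_{z^r}\psi=\tfrac{\sqrt m}2A^\top p+\sigma\nu\,\mathbf e_m,\qquad\nu=\sum_t\partial_s\bar\gamma(u_{t-1},u_t,s)\in[0,m],\tag{12}$$
where $\mathbf e_m$ is the last coordinate vector.

If $r$ is settled, (9), (11), and (12) give $\|p\|\le\frac{2k}{\sqrt m}(\ell^rG+\sigma m)<1$. By (H), $\|v\|_\infty\le2\theta$. Therefore
$$z_m=q^mz_0+\sum_tq^{m-t}v_t\ge\frac{q^m}{2\sqrt m}-2k\theta\ge\frac{q^m}{4\sqrt m},$$
and $s\ge4\theta$. In particular, $\nu=m$.

Define the fixed vector $p^\circ=-2\sigma\sqrt m\,A^{-\top}\mathbf e_m$, whose norm is at most $1/2$. By (12), every settled phase satisfies
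$$\sqrt m\,\|p-p^\circ\|\le2k\ell^r\|\nabla_{z^r}\psi\|.\tag{13}$$

**Step 3: Summing over the phases.** In each phase, the gradient of $(\varphi_1-\varphi_2)/2$ is a fixed vector plus two terms.

The first term comes from the differences of the smax functions. It vanishes if the phase is settled. In general, each half-difference has partial derivatives in $[-\frac12,\frac12]$, so this term has norm at most $\sqrt m+\sigma m/2\le\frac{17}{16}\sqrt m$.

The second term comes from $h$, after its value at $p=p^\circ$ is absorbed into the fixed vector. Its norm is at most $\sqrt m\|p-p^\circ\|\le(\sqrt2+\frac12)\sqrt m$.

Let $E_r\in\mathbb R^d$ be the sum of these two terms, weighted by $\ell^{-r}$. For a settled phase, (13) gives $\|E_r\|\le2k\|\nabla_{z^r}\psi\|$. If $r_0$ is the first unsettled phase, then
$$\|E_r\|\le3\sqrt m\,\ell^{-r}\le12kG\,\ell^{-(r-r_0)}\qquad(r\ge r_0).$$
Each coordinate occurs in at most two phases. Hence
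$$\Big\|\sum_rE_r\Big\|^2\le2\big(4+144\cdot\tfrac{64}{63}\big)k^2G^2\le(18kG)^2.$$
We have shown that $\|\nabla\psi_1(\xi)-\nabla\psi(\xi)-y\|\le18kG$ for a vector $y$ independent of $\xi$. Taking $\xi=\xi^*$ identifies $y=\nabla\psi_1(\xi^*)$. The expression for $i=2$ is the negative of that for $i=1$. □

### D.3 Embedding

We now embed the instance and make queries of large norm uninformative. Let $U\in\mathbb R^{n\times d}$ have orthonormal columns. With $\delta=(\|x\|-4m)_+$, let $\chi(x)=\delta^2/2$ if $\delta\le1$, and $\chi(x)=\delta-1/2$ otherwise. This function is convex, $1$-Lipschitz, and $1$-smooth. Define
$$f_i(x)=2\sqrt m\,\chi(x)+\operatorname{smax}\Big(\psi_i(U^\top x)-\psi_i(0),\ \ 2\sqrt m\,\chi(x)-\sqrt m(4m+3)\Big).\tag{14}$$
Since smax is nondecreasing, $f_i$ is convex. By the chain rule, its smoothness constant is at most $2\sqrt m+m/\theta+5m/\theta\le L_0:=7m/\theta$.

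The first entry of smax has absolute value at most $\sqrt m\|x\|$. By (S), the second entry can be deleted when $\|x\|\le4m+1$, and the first can be deleted when $\|x\|\ge12m+5$. Moreover,
$$f(x)\ge\psi(U^\top x)-\psi(0)-\theta/2,\quad\text{with equality for }\|x\|\le4m.\tag{15}$$
Thus $x^*=U\xi^*$ minimizes $f$, and $\|x^*\|\le D_0:=2m$.

We verify (3) in two regions.

- **$\|x\|\le4m+1$.** Put $g=U\nabla\psi(U^\top x)$. If $\|x\|\le4m$, then $\nabla f(x)=g$. Otherwise $\nabla f(x)=g+\beta x/\|x\|$ with $\beta\ge0$. Convexity gives $\langle g,x\rangle\ge\langle g,x^*\rangle\ge-\|g\|\|x\|/2$, so $\|\nabla f(x)\|^2\ge\|g\|^2-\beta\|g\|+\beta^2\ge\frac34\|g\|^2$. In both cases, Lemma 8 yields
$$\|\nabla f_i(x)-\nabla f_i(x^*)\|\le18k\|g\|+\|\nabla f(x)\|\le25k\|\nabla f(x)\|\le\eta\|\nabla f(x)\|.$$

- **$\|x\|\ge4m+1$.** Each $\nabla f_i(x)$ has radial component at least $\sqrt m$ and norm at most $4\sqrt m$. Also $\|\nabla f_i(x^*)\|\le\sqrt m$. Hence (3) holds with constant $5$.

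### D.4 Counting the Rounds

Suppose that $2T+1<Rm$. Draw $U$ uniformly at random, and give each column the level of its coordinate. Fix the algorithm's seed.

Consider an auxiliary run with modified answers. In round $t$, replace $\psi_2$ in (14) by $\psi_2\circ\Pi_{2t}$, and $\psi_1$ by $\psi_1\circ\Pi_{2t+1}$. In this run, a query to $f_2$ in round $t$ depends only on columns of level at most $2t$. A query to $f_1$ depends only on columns of level at most $2t+1$. The output depends only on columns of level at most $2T+1$.

Fix one of these points $x$ and condition on the columns up to its stated level. Each column $w$ of higher level is uniform on the unit sphere of a subspace of dimension at least $n-d$. If $\|x\|\le12m+5$, Markov's inequality gives
$$\Pr\big(|\langle w,x\rangle|\ge\theta/2\big)\le\frac{4(12m+5)^2}{\theta^2(n-d)}.$$
There are at most $(N\tau T+1)d$ such pairs $(x,w)$. For large $n$, with probability at least $1/2$, all these inner products are smaller than $\theta/2$ in absolute value.

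On this event, every auxiliary answer equals the true value and gradient. For queries of norm at most $12m+5$, this follows from Lemma 6. For larger queries, the first entry in (14) can be deleted in both runs. By induction over the queries, the two runs coincide.

On the same event, if $\|\hat x\|\le12m+5$, the coordinate $u^R_m$ of $U^\top\hat x$ has absolute value below $\theta/2$. Lemma 7 and (15) then give an error of at least $2^{-\ell}/8$. If $\|\hat x\|>12m+5$, then $f(\hat x)\ge0\ge f(0)$, and the same bound follows by applying Lemma 7 at $0$. Averaging over the seed shows that some fixed $U$ has expected error at least $2^{-\ell}/16$.

Finally, apply this argument to the rescaled losses $x\mapsto\frac{LD^2}{L_0D_0^2}f_i(D_0x/D)$. They satisfy Assumptions 1 and 2 and inequality (3). Since $7168\le4^\ell$ and $\ell^5\le4^\ell$ for $\ell\ge8$,
$$16\cdot2^\ell L_0D_0^2=7168\,m^58^\ell\le k^52^{7\ell}<\eta^{10}2^{\Lambda/2}\le2^\Lambda.$$
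Their expected error therefore exceeds $LD^22^{-\Lambda}=\varepsilon$ whenever $2T+1<Rm$. As $Rm=Rk\ell=\Omega(\eta\Lambda^2/\log\Lambda)$, the theorem follows. □
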